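# Nonconvergence of Fixed-Penalty ADMM for Training Orthogonal Deep Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu recently introduced OrthADMM, a single-loop splitting method for training networks with Stiefel-constrained weights and ReLU or leaky ReLU activations, and left its global convergence open. We show that the method is not globally convergent, even for generic data and arbitrarily large penalties. For a single leaky ReLU neuron, we construct an open set of data on which, for every penalty, the iterates fail to converge from almost every initialization with small multipliers. At every depth, we construct an open set of data on which, for every penalty, all fixed points with small training error are unstable. The instability comes from the order of the block updates. We give a spectral criterion for local convergence at large penalties, valid for all architectures, and prove that a sweep with two additional closed-form updates always satisfies it. Finally, we identify an obstruction that no ordering removes. For any architecture and $m$ noisy samples, with high probability the method can converge only to nearly affine networks, unless the penalty is at least of order $m/\log m$ times the weight of one sample in the loss.

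**Keywords:** Stiefel manifold, Orthogonal deep feedforward networks, ADMM, Nonconvergence, Symmetric Gauss–Seidel iteration

**MSC Classification:** 90C26, 90C30, 65K05, 68T07

## 1 Introduction

An orthogonal deep feedforward network (OrthDFN) with widths $n_0,\dots,n_L$ is a map

$$f_\theta(x)=\sigma\big(W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L\big),\qquad W_l\in\mathcal S_l .$$

Here $\mathcal S_l$ is the set of $n_l\times n_{l-1}$ matrices with orthonormal columns (if $n_l\ge n_{l-1}$) or orthonormal rows (otherwise). The activation is $\sigma(u)=\max\{u,\alpha u\}$, which is the ReLU for $\alpha=0$ and the leaky ReLU for $0<\alpha<1$. Given samples $(x_i,y_i)$, training means minimizing the *training error*

$$\frac1m\sum_{i=1}^m\|f_\theta(x_i)-y_i\|^2. \tag{1}$$

### 1.1 Motivation and Related Work

Wang and Xu [1] propose two splitting methods for this task. OrthALM has an inner loop and a penalty that may grow without bound, and they prove that its accumulation points are KKT points of a regularized problem. OrthADMM uses a fixed penalty and one sweep per multiplier update. It is several times faster in their experiments, and its global convergence is the first open problem they list.

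The question also arises without orthogonality. ADMM training was proposed by Taylor et al. [2]. Convergence has been proved for smooth activations [3] and for relaxations in which the hidden-layer constraints are only penalized [4]. General nonconvex theory, such as [5], requires a large penalty and structural conditions that the constraints of a ReLU network do not meet. These results suggest a natural conjecture: OrthADMM converges once the penalty exceeds a data-dependent threshold, at least for generic data. We disprove it.

Counterexamples for other forms of ADMM are known. Chen, He, Ye and Yuan [6] showed that three-block ADMM can diverge on a linear system. Xu and Wang [7] found a periodic three-block orbit that survives perturbations of the data. The closest nonconvex example is [8, Proposition A.1]. It constructs a smooth loss on a Stiefel manifold for which ADMM with an $\ell_1$ term fails to converge from one initial point, for all large penalties. In these examples the constraints or the objective can be designed. For OrthADMM both are prescribed by the network, and only the data can be chosen.

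We use three ideas from earlier work. The relation between the spectra of ADMM and of a Gauss–Seidel sweep is due to Sun, Luo and Ye [9]. Symmetric sweeps were developed for convex ADMM by Li, Sun and Toh [10]. Passing from instability to almost-everywhere nonconvergence through a nonsingular iteration map follows Lee et al. [11].

### 1.2 Problem Reformulation

Let $X$ and $Y$ have columns $x_i$ and $y_i$, and put $V_0=X$. Following [1], problem (1) is lifted to the variables $\Theta=(W,Z,b,V,U)$:

$$\min_\Theta\ \frac1m\|V_L-Y\|^2\quad\text{s.t.}\quad E(\Theta)=0,\quad Z_l\in\mathcal S_l, \tag{2}$$

where $E$ collects, for $l=1,\dots,L$, the residuals

$$E_{1,l}=W_lV_{l-1}+b_l1_m^{\mathrm T}-U_l,\qquad E_{2,l}=V_l-\sigma(U_l),\qquad E_{3,l}=W_l-Z_l .$$

In [1], $Z_l$ is transposed when $n_l<n_{l-1}$. This does not affect the iteration.

### 1.3 Contributions

- **Nonconvergence for every penalty.** For one leaky ReLU neuron, there is an open set of data on which OrthADMM fails to converge, for every penalty and almost every initialization with small multipliers (Theorem 8). For width-one networks of any depth, there is an open set of almost realizable data on which every fixed point with small training error is unstable, again for every penalty (Theorem 9).

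- **A convergence criterion and a repair.** For any architecture, local convergence at large penalties is decided, apart from a boundary case, by the spectrum of a product of five projectors (Theorem 5). Updating $b$ and $W$ once more per sweep gives local linear convergence at every nondegenerate KKT pair (Corollary 6).

- **An obstruction on typical data.** For any architecture, either activation and noisy labels, with high probability all fixed points of bounded training error are nearly affine when $\beta\le c/\log m$ (Theorem 10). This holds for every order of the updates.

### 1.4 Organization

Section 2 states the algorithm and derives its fixed-point conditions. Section 3 contains the local convergence analysis. Section 4 constructs the counterexamples, Section 5 treats noisy data, and Section 6 concludes.

### 1.5 Notation and Terminology

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\odot$ for the entrywise product. The set $\partial\sigma(u)$ equals $\{1\}$, $\{\alpha\}$ or $[\alpha,1]$ for $u>0$, $u<0$ or $u=0$, respectively. We put

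$$\kappa=\frac4{1-\alpha}.$$

The output and all pre-activations of an OrthDFN are $1$-Lipschitz functions of the input.

## 2 Algorithm Framework and Fixed-Point Conditions

### 2.1 OrthADMM and a Symmetric Variant

Let $\beta>0$ be the penalty and $\Lambda=(\Lambda_1,\Lambda_2,\Lambda_3)$ the multipliers. We use the scaled quantities

$$\tau=\frac2{m\beta},\qquad M=(P,Q,R)=\frac{\Lambda}{\beta}.$$

The augmented Lagrangian of (2), divided by $\beta$, is

$$\mathcal L_\tau(\Theta,M)=\frac\tau2\|V_L-Y\|^2+\langle M,E(\Theta)\rangle+\frac12\|E(\Theta)\|^2 .$$

**Algorithm 1 (OrthADMM [1]).** Choose a feasible $\Theta^0$ and multipliers $M^0$. For $k=0,1,\dots$:

1. Minimize $\mathcal L_\tau(\cdot,M^k)$ exactly over the blocks $W,Z,b,V,U$, in this order, to obtain $\Theta^{k+1}$.
2. Set $M^{k+1}=M^k+E(\Theta^{k+1})$.

Within each block the layers decouple. Ties may be broken arbitrarily. The *symmetric variant* uses the order $W,b,V,b,W,Z,U$ in step 1.

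### 2.2 Fixed-Point Conditions

**Definition 1.** A pair $(\Theta,M)$ is a *fixed point* if $\Theta$ is feasible and each of its five blocks minimizes $\mathcal L_\tau(\cdot,M)$ when the other blocks are held fixed.

The $U$-update projects the entries of $(W_lV_{l-1}+b_l1_m^{\mathrm T}+P_l,\ V_l+Q_l)$ onto the graph of $\sigma$. The new multipliers $(P_l,Q_l)$ are the residuals of this projection.

**Lemma 1.** *Let $(u,\sigma(u))$ be a point of the graph of $\sigma$ nearest to $(u+p,\sigma(u)+q)$. Then*

$$p=-dq\ \text{ for some } d\in\partial\sigma(u),\qquad q\le\kappa|u|. \tag{3}$$

*Proof.* If $u=0$, the one-sided optimality conditions are $-\alpha q\le p\le-q$, which gives both claims. If $u\ne0$, differentiation gives $p=-dq$. Comparing with the point $(-u,\sigma(-u))$ gives, for either sign of $u$,

$$\big(4+(1+\alpha)^2\big)u^2-2(1-\alpha)|u|\,q\ge0 .$$

Hence $q\le\kappa|u|$. ∎

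**Lemma 2.** *Every fixed point satisfies*

$$Q_L=\tau(Y-V_L),\quad Q_{l-1}=-W_l^{\mathrm T}P_l\ \ (l\ge2),\quad P_l=-D_l\odot Q_l,\quad P_l1_m=0,\quad R_l=-P_lV_{l-1}^{\mathrm T}, \tag{4}$$

*with $D_l\in\partial\sigma(U_l)$ entrywise, and*

$$Q_l\le\kappa|U_l|\quad\text{entrywise}. \tag{5}$$

*If the primal iterates converge to $\Theta^*$, then $\{M^k\}$ is bounded, and $(\Theta^*,M^*)$ is a fixed point for each of its accumulation points $M^*$.*

*Proof.* Relations (4) and (5) follow from the optimality conditions for $V$, $b$, $W$ and from Lemma 1.

Suppose $\Theta^k\to\Theta^*$. The optimality condition of the $V_L$-update bounds $Q_L^k$. By (3), a bound on $Q_l^k$ gives one on $P_l^k$, and the $V_{l-1}$-update then bounds $Q^k_{l-1}$. Thus $P^k$ and $Q^k$ are bounded, and the $W$-update bounds $R^k$. Since $M^{k+1}-M^k\to E(\Theta^*)$, we must have $E(\Theta^*)=0$. The inequalities expressing block minimality pass to the limit along any convergent subsequence. ∎

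Condition (5) is not part of the KKT system. It forbids a pre-activation with a positive multiplier from lying close to the kink. This gives a first counterexample.

**Proposition 3.** *Let $0<\alpha<1$ and $m=2$, with any architecture. Let $y_1',y_2'$ be the first coordinates of the labels. Suppose that*

$$y_1'\ge1,\qquad |y_1'+y_2'|\le\delta,\qquad\|x_1-x_2\|\le\delta,\qquad\delta<\frac{\alpha}{1+\kappa\beta}.$$

*Then there is no fixed point, so $\{\Theta^k\}$ converges from no initial point.*

*Proof.* Let $u_1,u_2$ be the pre-activations of the first output neuron at a fixed point. If they have the same strict sign, then $P_L1_m=0$ gives $\sigma(u_1)+\sigma(u_2)=y_1'+y_2'$, so $|u_1|\le\delta/\alpha$. Otherwise $|u_1|\le|u_1-u_2|\le\delta$. As $\tau=1/\beta$, condition (5) gives $1-\delta/\alpha\le\kappa\beta\delta/\alpha$, a contradiction. ∎

This set of data shrinks to a null set as $\beta\to\infty$. Proposition 3 therefore leaves open whether a large penalty works for generic data. That question depends on the stability of the fixed points.

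## 3 Local Convergence Analysis

### 3.1 The Frozen Iteration

Assign to each entry of $U$ one of three types: slope $1$, slope $\alpha$, or *pinned*. The *frozen problem* replaces $\sigma(u)$ by $du$ at entries of slope $d$, and holds $u=\sigma(u)=0$ at pinned entries. In a $1\times1$ layer it also holds $Z_l=\pm1$ fixed. The *frozen iteration* is the algorithm applied to this smooth problem. Near a feasible point with $M=0$ and $\tau=0$, it depends smoothly on $\Theta$, $M$, $\tau$ and the data.

A fixed point is *strict* if $q<0$ and $\alpha<d<1$ in (3) at every entry with $u=0$. We pin these entries and give the others their actual slopes. At a pinned entry, $(p,q)$ has negative inner product with both rays of the graph of $\sigma$, so all nearby points project to the origin. Hence an orbit that stays near a strict fixed point follows the frozen iteration from its second step on.

**Definition 2.** A strict fixed point is *linearly unstable* if the frozen iteration is smooth near it and its Jacobian there has an eigenvalue of modulus greater than one.

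By the center-stable manifold theorem [12, Section 5], the frozen orbits that remain near such a point lie in a submanifold whose codimension is the number of these eigenvalues.

Fix a feasible point of the frozen problem. Let $\xi=(\xi_W,\xi_Z,\xi_b,\xi_V,\xi_U)$ be a tangent vector, and write the derivative of $E$ as $A\xi=\sum_jA_j\xi_j$. Each $A_j$ is injective. Let $\Pi_j$ be the orthogonal projector onto $(\operatorname{range}A_j)^\perp$, and let $G$ be the product of these projectors along the sweep. For OrthADMM,

$$G=\Pi_U\Pi_V\Pi_b\Pi_Z\Pi_W .$$

One sweep applied to $\frac12\|A\xi\|^2+\langle e,\xi\rangle$ has the form $\xi\mapsto\xi-S(A^{\mathrm T}A\xi+e)$ for a matrix $S$. For OrthADMM, $S^{-1}$ is the block lower triangular part of $A^{\mathrm T}A$, including the diagonal. At $\tau=0$ and $M=0$, the Jacobian $J_0$ of the frozen iteration is

$$\xi^+=\xi-SA^{\mathrm T}(A\xi+\chi),\qquad\chi^+=\chi+A\xi^+, \tag{6}$$

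where $\chi$ is the perturbation of $M$.

**Lemma 4.** *The following statements hold for both sweeps.*

1. *$S$ is invertible, and $T=S^{-1}$ satisfies $T+T^{\mathrm T}\succ0$.*
2. *If $\nu\ne0$ and $\det(A^{\mathrm T}A-\nu T)=0$, then the roots of $(z-1)^2+\nu(2z-1)=0$ are eigenvalues of $J_0$.*
3. *Suppose $A$ is onto. Then $J_0$ is the identity on $\ker A\times\{0\}$. Its eigenvalues on the quotient by this subspace are the roots of*
$$z^2-2gz+g=0,\qquad g\in\operatorname{spec}G, \tag{7}$$
*and $1$ is neither such a root nor an eigenvalue of $G$.*

*Proof.* 1. If $e\ne0$, a sweep from $\xi=0$ strictly decreases the quadratic. Hence $\langle e,Se\rangle>\frac12\|ASe\|^2\ge0$.

2. Let $A^{\mathrm T}A\xi=\nu T\xi$ with $\xi\neq0$, and let $z$ be a root. Then $z\neq1$. Substitution in (6) shows that $\big(\xi,\frac z{z-1}A\xi\big)$ is an eigenvector for $z$.

3. Put $s=A\xi+\chi$, so that $(s,\chi)$ are coordinates on the quotient. The update of block $j$ replaces $s$ by $\Pi_js$. Thus (6) becomes $(s,\chi)\mapsto(2Gs-\chi,Gs)$, with characteristic polynomial $\det(z^2I-2zG+G)$. The root $z=1$ requires $g=1$. If $Gs=s$, then every $\Pi_j$ fixes $s$, so $A^{\mathrm T}s=0$ and $s=0$. ∎

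### 3.2 A Criterion for Large Penalties

Let $(\Theta^*,\Lambda^*)$ be a KKT pair of (2), and pin the zero entries of $U^*$. We call the pair *nondegenerate* if the usual three conditions hold:

- $A$ is onto.
- At each pinned entry, $\Lambda_2^*<0$ and $\Lambda_1^*=-d\Lambda_2^*$ with $\alpha<d<1$.
- The Hessian of the Lagrangian of the frozen problem is positive definite on $\ker A$.

**Theorem 5.** *Let $(\Theta^*,\Lambda^*)$ be nondegenerate, and consider either sweep. For all sufficiently large $\beta$, the pair $(\Theta^*,\Lambda^*/\beta)$ is a strict fixed point, and:*

1. *if all roots of (7) satisfy $|z|<1$, the iterates converge to it linearly from every sufficiently close initial point;*
2. *if some root satisfies $|z|>1$, it is linearly unstable.*

*Proof.* The $W$-, $b$- and $V$-subproblems are convex and stationary at $\Theta^*$. The $Z$-update and the unpinned $U$-updates project a point displaced by $O(1/\beta)$ in a normal direction. For large $\beta$ they return $Z^*$ and $U^*$ and are smooth nearby. Pinned entries project to zero. So the pair is a strict fixed point. Near it, the iteration is Lipschitz, and it agrees with the frozen iteration after one step.

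The frozen Jacobian $J_\tau$ tends to $J_0$ as $\tau\to0$, which proves statement 2.

For statement 1, it suffices to show that $J_\tau$ has spectral radius less than one for small $\tau>0$. In local coordinates, the Hessian of the frozen $\mathcal L_\tau$ is $A^{\mathrm T}A+\tau H$, where $H$ is $m/2$ times the Hessian of the Lagrangian. Thus $J_\tau$ satisfies

$$T_\tau(\xi^+-\xi)+(A^{\mathrm T}A+\tau H)\xi+A^{\mathrm T}\chi=0,\qquad T_\tau\to T. \tag{8}$$

Suppose $J_{\tau_n}$ has an eigenvalue with $|z_n|\ge1$ for some sequence $\tau_n\downarrow0$. By Lemma 4(3), $z_n\to1$, and a subsequence of unit eigenvectors $(\xi_n,\chi_n)$ converges to $(\xi_0,0)$ with $A\xi_0=0$. Multiplying (8) by the conjugate transpose $\xi_0^*$ gives

$$\frac{z_n-1}{\tau_n}\longrightarrow-\frac{\xi_0^*H\xi_0}{\xi_0^*T\xi_0}.$$

The limit has negative real part, by nondegeneracy and Lemma 4(1). Hence $|z_n|<1$ for large $n$, a contradiction. ∎

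**Corollary 6.** *For every architecture and every nondegenerate KKT pair, the symmetric variant converges locally and linearly for all sufficiently large $\beta$.*

*Proof.* Here $G=(\Pi_U\Pi_Z)(\Pi_W\Pi_b\Pi_V\Pi_b\Pi_W)$. The first factor is an orthogonal projector, because $A_U$ and $A_Z$ have orthogonal ranges. The second is a symmetric positive semidefinite contraction. With Lemma 4(3), this gives $\operatorname{spec}G\subset[0,1)$. For such $g$, the roots of (7) have modulus $\sqrt g<1$. ∎

## 4 Nonconvergence of OrthADMM for Every Penalty

Throughout this section, all widths equal one, $0<\alpha<1$, and the sweep is that of Algorithm 1.

### 4.1 An Unstable Oscillation

When many samples are present, the weights and biases respond slowly to the multipliers of $W=Z$ and of a pinned entry. These multipliers then behave as coupled oscillators. The one-directional sweep makes the coupling nonsymmetric, and the oscillation can grow.

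Consider a feasible point of a frozen problem with $W_2=\dots=W_L=1$. The data consist of $N$ identical *bulk* samples, one *distinguished* sample, and a fixed finite list of further samples. Assume that:

- the only pinned entry is the output pre-activation of the distinguished sample;
- the bulk and distinguished samples have slope $1$ in all hidden layers;
- the bulk samples have output slope $d$.

Let $v_l$ and $w_l$ be the values of $V_{l-1}$ at a bulk sample and at the distinguished sample.

**Lemma 7.** *Let $v>0$, $h\in\mathbb R$ and $c=1+d^2$. Suppose that*

$$\pi(\lambda)=(1-v^2\lambda)\big(1-(2L-1)c\lambda\big)+h(v-Lch)\lambda \tag{9}$$

*has nonreal roots. There is $\delta_0>0$, depending only on $L,d,v,h$, with the following property. If $|v_l-v|\le\delta_0$ and $|w_l-(v-h)|\le\delta_0$ for all $l$, then for all large $N$ the matrix $J_0$ has a pair of nonreal eigenvalues of modulus greater than one.*

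*Proof.* **Step 1: the limit $N\to\infty$.** Both $A^{\mathrm T}A$ and $T$ preserve the space of perturbations that agree on all bulk samples. On this space their bilinear forms are $N\mathsf A_0+\mathsf A_1$ and $N\mathsf T_0+\mathsf T_1$. The forms with index $0$ come from the constraints of one bulk sample, and those with index $1$ from all non-bulk constraints, including $W=Z$. In a basis adapted to $\ker\mathsf A_0$,

$$N^{-\operatorname{rank}\mathsf A_0}\det\Big(N\mathsf A_0+\mathsf A_1-\frac\lambda N(N\mathsf T_0+\mathsf T_1)\Big)\longrightarrow C\det\big((\mathsf A_1-\lambda\mathsf T_0)|_{\ker\mathsf A_0}\big) \tag{10}$$

coefficientwise, with $C\ne0$.

**Step 2: the limiting forms.** Let $\omega_l$ be the perturbation of $W_l$. Let $t_l$ be the perturbation of $U_l$ at a bulk sample, and put $t_0=0$. On $\ker\mathsf A_0$, the perturbation of $b_l$ is $t_l-t_{l-1}-v_l\omega_l$. The bulk perturbation of $V_l$ is $t_l$ for $l<L$ and $dt_L$ for $l=L$. The remaining coordinates are the $U$- and $V$-perturbations of the non-bulk samples.

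The form $\mathsf T_0$ does not involve these remaining coordinates, and $\mathsf A_1$ is positive definite on them. We eliminate them by a Schur complement, that is, by minimizing $\mathsf A_1$ over them. Each further sample can satisfy all its linearized constraints. For the distinguished sample, $E_{2,L}$ can be made zero. Its other $2L-1$ linearized residuals are subject to the single relation

$$\sum_{l\le L}E_{1,l}-\sum_{l<L}E_{2,l}=t_L+\sum_l(w_l-v_l)\omega_l .$$

The Schur complement is therefore the quadratic form

$$\mathsf K(\omega,t)=\sum_l\omega_l^2+\frac1{2L-1}\Big(t_L+\sum_l(w_l-v_l)\omega_l\Big)^2 .$$

Next, $\mathsf T_0(\xi,\xi')=\sum_{j\le i}\langle A_i\xi_i,A_j\xi_j'\rangle$, computed on the constraints of one bulk sample with the blocks in sweep order. The block $i=Z$ is trivial, and the terms with $i=U$ sum to zero on $\ker\mathsf A_0$. The terms with $i=W,b,V$ give, respectively,

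$$\sum_lv_l^2\omega_l\omega_l',\qquad\sum_l(t_l-t_{l-1}-v_l\omega_l)(t_l'-t_{l-1}'),\qquad\sum_lt_{l-1}t_l'+\sum_{l<L}t_lt_l'+d^2t_Lt_L' .$$

With $c_l=3$ for $l<L$ and $c_L=c$, their sum is

$$\mathsf T_0=\sum_lv_l\omega_l(v_l\omega_l'-t_l'+t_{l-1}')+\sum_lt_l(c_lt_l'-t_{l-1}').$$

The limit in (10) is thus a nonzero multiple of $\det(\mathsf K-\lambda\mathsf T_0)$, taken in the coordinates $(\omega,t)$. This polynomial has degree $2L$, because $\det\mathsf T_0=\prod_lc_lv_l^2\ne0$ when $\delta_0<v$.

**Step 3: a nonreal root.** First take $v_l=v$ and $w_l=v-h$. Put $s=(t_L-h\sum_l\omega_l)/(2L-1)$. The equations for a null vector of $\mathsf K-\lambda\mathsf T_0$ are

$$\omega_l-hs=\lambda v(v\omega_l-t_l+t_{l-1}),\qquad s\,\mathbf 1_{\{l=L\}}=\lambda(c_lt_l-t_{l-1}).$$

For nonreal $\lambda$, they are satisfied by

$$t_l=\mathbf 1_{\{l=L\}},\qquad s=c\lambda,\qquad\omega_l=\frac{\lambda(hc-v\mathbf 1_{\{l=L\}})}{1-v^2\lambda}.$$

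These values agree with the definition of $s$ exactly when $\pi(\lambda)=0$. So $\det(\mathsf K-\lambda\mathsf T_0)$ has a nonreal root, and by continuity it keeps one for small $\delta_0$.

**Step 4: conclusion.** Let $\lambda$ be this root. By (10) and Hurwitz's theorem, $\det(A^{\mathrm T}A-\nu T)$ has a root $\nu=(\lambda+o(1))/N$. Lemma 4(2) gives eigenvalues

$$z=1-\nu\pm\sqrt{\nu^2-\nu}=1\pm\sqrt{-\lambda/N}+o(N^{-1/2}).$$

Both the real and the imaginary part of $\sqrt{-\lambda}$ are nonzero. For large $N$, one choice of sign therefore gives a nonreal $z$ with $|z|>1$. Its conjugate is also an eigenvalue. ∎

### 4.2 Nonconvergence for a Single Neuron

For $L=1$, a feasible $\Theta^0$ is determined by $W^0\in\{\pm1\}$ and $b^0\in\mathbb R$.

**Theorem 8.** *Let $L=n_0=n_1=1$ and $0<\alpha<1$. There are $m$ and a nonempty open set of data $(X,Y)\in\mathbb R^{2m}$ with the following property. For every $\beta>0$, both signs $W^0$, and Lebesgue-almost every $(b^0,\Lambda^0)$ with $\|\Lambda_2^0\|_1\le\beta$, the primal sequence $\{\Theta^k\}$ of OrthADMM does not converge.*

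*Proof.* **Step 1: the data.** Take $N$ bulk samples $(\frac32,\mu)$ and one distinguished sample $(1,-N\mu)$. With $v=\frac32$ and $h=\frac12$, the polynomial (9) is

$$\tfrac94c\lambda^2-\big(\tfrac32+\tfrac54c\big)\lambda+1 .$$

Its discriminant is convex in $c$. It equals $-23/16$ at $c=1$ and $-2$ at $c=2$, so it is negative on $[1,2]$. Fix $N$ such that Lemma 7 applies for both $d=\alpha$ and $d=1$.

For $L=1$ the frozen iteration is affine, and for given types its linear part depends only on $X$ and $\tau$. Hence the unstable pair persists for nearby $X$ and $0\le\tau\le\tau_0$, for some $\tau_0>0$. Decreasing $\tau_0$, we may assume

$$\tau_0\le\frac{(1-\alpha)\gamma}2,\qquad\text{where }\gamma=\frac\alpha{1+2\kappa}<\frac19 .$$

Now fix $\mu\ge\max\{2/(1-\alpha),\ \kappa/\tau_0\}$.

**Step 2: all fixed points.** By (4), a fixed point satisfies

$$\sum_id_i\big(y_i-\sigma(u_i)\big)=0,\qquad d_i\in\partial\sigma(u_i). \tag{11}$$

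For the data of Step 1, let $u_0$ be the distinguished pre-activation and $u_1=u_0\pm\frac12$ the bulk one. Let $d_0$ be the distinguished slope and $\bar d$ the mean bulk slope. The left side of (11) is

$$N\mu(\bar d-d_0)-N\bar d\,\sigma(u_1)-d_0\sigma(u_0).$$

This is negative if $u_0>0$. That is immediate when $u_1\ge0$, and otherwise the expression is at most $-N\mu(1-\alpha)+N/2$. In the same way it is positive if $u_0<0$. Therefore $u_0=0$, and

$$d_0=1-\frac1{2\mu}\quad\text{or}\quad d_0=\alpha\Big(1+\frac\alpha{2\mu}\Big)$$

for $W=1$ or $W=-1$, respectively. In both cases $\alpha<d_0<1$.

For nearby data, the solutions of (11) are uniformly bounded. Indeed, either $\min_iu_i\le0\le\max_iu_i$, or all $u_i$ have one strict sign and $\sum_i\sigma(u_i)=\sum_iy_i$. The graph of $\partial\sigma$ is closed, so by compactness $\alpha<d_0<1$ holds for all solutions of (11) and all data in some neighborhood. This neighborhood does not depend on $\beta$.

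Shrinking it if necessary, we find that there are at most two fixed points. They are strict, their only pinned entry is $u_0$, and (4) determines their multipliers uniquely. At a bulk sample, (5) forces $\tau<\kappa/\mu\le\tau_0$. Our open set is the part of this neighborhood on which $\sum_iy_i>0$.

If $\tau>\tau_0$, there is no fixed point, and Lemma 2 finishes the proof. Assume from now on that $\tau\le\tau_0$.

**Step 3: the vector $U^k$ never vanishes.** Put $C=U+P$ and $C'=\sigma(U)+Q$. The updates give

$$C_i^+=W^+x_i+b^++P_i,\qquad(1+\tau)C_i'^+=\tau y_i+\sigma(U_i)+\tau Q_i,\qquad\sum_iC_i^+=\sum_iU_i . \tag{12}$$

Suppose $\|U^+\|_1\le\gamma\|Q^+\|_1$. By (3), each new entry satisfies

$$u+p\ge\alpha|q|-(1+2\kappa)|u|,\qquad\sigma(u)+q\le(1+2\kappa)|u|-|q| .$$

Hence $\sum_iC_i^+\ge0\ge\sum_iC_i'^+$. Since $\sigma(u)=\frac{1+\alpha}2u+\frac{1-\alpha}2|u|$ and $\sum_iy_i>0$, the relations (12) give

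$$\frac{1-\alpha}2\|U\|_1\le\sum_i\sigma(U_i)\le\tau\|Q\|_1 .$$

So $\|U\|_1\le\gamma\|Q\|_1$. In other words, the inequality $\|U\|_1>\gamma\|Q\|_1$ is preserved by the iteration. It holds initially, because two inputs are more than $\frac13$ apart, so that $\|U^0\|_1>\frac13$, while $\|Q^0\|_1\le1$. Thus $U^k\ne0$ for all $k$.

**Step 4: the rank of the iteration.** For $k\ge1$, use the reduced state

$$s^k=(C^k,C'^k,R^k,b^k)\in\mathbb R^{2m+2}.$$

Once the signs $+,-,0$ of the entries of $U^k$ are given, $(U^k,P^k,Q^k)$ is a linear function of $(C^k,C'^k)$. Given also $Z^k$ and $Z^{k+1}$, the map $s^k\mapsto s^{k+1}$ is affine.

We claim that it is invertible when $U^k\ne0$. Consider a perturbation in the kernel of its linear part, denoted by dots, and put $\omega=\dot W^+$. Then $\dot R=-\omega$, and (12) gives $\dot P_i=-\omega x_i$. At a zero entry, $\dot U_i=0$, and (12) gives $\dot Q_i=0$. At an entry of slope $d_i$,

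$$\dot Q_i=\frac{\omega x_i}{d_i},\qquad\dot U_i=-\frac{\tau\omega x_i}{d_i^2}.$$

There is at least one such entry, and all $x_i$ are positive. So $\sum_i\dot U_i=0$ forces $\omega=0$. The $W$-update

$$\sum_ix_i(W^+x_i+b-U_i+P_i)+W^+-Z+R=0$$

then gives $\dot b=0$. This proves the claim.

The first step $(b^0,P^0,Q^0,R^0)\mapsto s^1$ is also piecewise affine. Here $\dot U_i=\dot b$ for all $i$. In the kernel, (12) gives $\dot b=0$, $\dot Q=0$ and $(\dot P,\dot R)=-\omega(X,1)$. The kernel therefore has dimension at most one.

Consequently, along each finite sequence of sign patterns that occurs, $s^k$ is an affine function of $(b^0,M^0)$ of rank at least $2m+1$.

**Step 5: conclusion.** Suppose $\Theta^k$ converges. By Lemma 2 and Step 2, $(\Theta^k,M^k)$ converges to a strict fixed point and eventually follows its affine frozen iteration.

Passing to the reduced state discards only zero eigenvalues, because an iteration does not use the old $W$ and $V$, and its output satisfies $P_i=-d_iQ_i$ at unpinned entries. So the reduced map has a left eigenvector $\ell$ for a nonreal eigenvalue $z$ with $|z|>1$. The number $\ell(s^k-s^*)$ is eventually multiplied by $z$ at each step, and it tends to zero. It must therefore vanish for some $k$.

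Thus $s^k$ lies in one of at most two affine subspaces of dimension $2m$. By Step 4, the initial point lies in a proper affine subspace, determined by the fixed point and the sequence of sign patterns. There are countably many such subspaces, and their union is a null set. ∎

### 4.3 Instability at Every Depth

Deep networks can have additional fixed points with large training error. We show that all fixed points with small training error can be unstable.

**Theorem 9.** *Let $L\ge1$ and $0<\alpha<1$, with all widths equal to one. There are $m$ and $c_0>0$ such that, for each $\varepsilon_0>0$, there is a nonempty open set of data in $\mathbb R^{2m}$ on which:*

1. *the optimal training error is less than $\varepsilon_0$;*
2. *for every $\beta>0$, every fixed point of OrthADMM with training error at most $c_0$ is linearly unstable.*

*Proof.* **Step 1: the target networks.** Put $v=\sqrt{4L-2}$, $h=v/(4L)$ and $w=v-h$. For $d=1$, the polynomial (9) is

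$$(1-v^2\lambda)^2+\frac{v^2\lambda}{8L},$$

whose roots are nonreal. Take $\delta_0$ from Lemma 7, and fix $0<\delta<\min\{w,\delta_0/L\}$.

In a width-one network, each pre-activation is a monotone bijection of the input, with a unique zero $\zeta_l$. The signs $W_l$ and the zeros determine the biases continuously. Every breakpoint of $f_\theta$ is one of the zeros. If all $W_l=1$, then

$$f_\theta(\zeta_L)=0,\qquad f_\theta'(x)=\alpha^{\#\{l\,:\,\zeta_l>x\}} .$$

Call a network a *target* if all $W_l=1$, $\zeta_L=w$, and the hidden zeros are $-\delta,\dots,-(L-1)\delta$ in some order. There are finitely many targets, and all compute the same function $f^*$. For $x>0$, their hidden slopes equal $1$ and their hidden activations lie in $[x,x+L\delta]$.

Around each of the $L$ zeros $\zeta$, place four *probes* at $\zeta\pm\delta/5$ and $\zeta\pm2\delta/5$. We claim that if networks $\theta_n$ satisfy $f_{\theta_n}\to f^*$ at the probes, then $\theta_n$ approaches the set of targets.

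For large $n$, $f_{\theta_n}$ is not affine on any of the $L$ disjoint probe intervals, so each interval contains exactly one zero. On such an interval, $f^*$ is the only continuous piecewise affine function with at most one breakpoint that takes the four prescribed values. Hence the zeros converge to the breakpoints of $f^*$, and the absolute slope increases across each of them. Every pre-activation is therefore increasing, so all $W_l=1$. Finally, $f_{\theta_n}(\zeta_L)=0$ forces $\zeta_L\to w$. This proves the claim.

**Step 2: the data.** Label the probes by $f^*$. Put $d_*=(1+\alpha)/2$ and $a=(N+1)/d_*$. For $\varepsilon,\eta>0$, add:

- $N$ bulk samples $(v,\ h+\varepsilon)$;
- a distinguished sample $(w,\ -a\varepsilon)$;
- a *guard* sample $(w+\eta,\ \eta+\varepsilon)$.

As a reference, take $\varepsilon=\eta=0$, pin the distinguished output entry, and give the guard slope $1$. Fix $N$ so large that $N>\alpha a$ and that Lemma 7 applies at every target.

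By (4), the multipliers of a fixed point near this reference are $O(\tau)$. So there is $\tau_0>0$ with the following property: a strict fixed point with these types is linearly unstable if $\tau\le\tau_0$ and its parameters and the data are within $\tau_0$ of a target and of the reference data.

Choose a compact convex neighborhood of each target, so small that for data near the reference all hidden pre-activations keep their signs, as do the output pre-activations of the probes and the bulk. By Step 1, there is $c_0>0$ such that, for data near the reference, every network with training error at most $c_0$ lies in one of these neighborhoods.

Given $\varepsilon_0$, take $\varepsilon$ small, and then take $\eta$ small with $\kappa\eta/\varepsilon<\tau_0$. The data are then as close to the reference as required. The targets have training error $(N+1+a^2)\varepsilon^2/m$, which is less than $\varepsilon_0$ for small $\varepsilon$.

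**Step 3: the stationary points for these data.** Let $\theta$ lie in the chosen neighborhood of a target $\theta^*$ and satisfy (4). Write $u_i,u_i^*$ for the output pre-activations and $d_i$ for the output slopes. In this neighborhood $u_i$ is affine in $b$, and

$$(P_l)_i=(P_L)_i\,\frac{\partial u_i}{\partial b_l}.$$

The equations $P_l1_m=0$ therefore imply

$$\sum_id_i\big(y_i-\sigma(u_i)\big)(u_i-u_i^*)=0. \tag{13}$$

A probe contributes $-d_i^2(u_i-u_i^*)^2$. All other samples share a common value $t=u_i-u_i^*$. The sum of $d_i(y_i-\sigma(u_i))$ over these samples is at most $(N+1-a)\varepsilon<0$ if $t>0$, and at least $(N-\alpha a)\varepsilon>0$ if $t<0$.

Hence (13) forces $t=0$ and an exact fit at the probes. By Step 1, $\theta$ is a target. The equation $P_L1_m=0$ then shows that the distinguished slope is $(N+1)/a=d_*$.

**Step 4: nearby data.** After division by $\tau$, the relations (4) do not involve $\beta$, and they are closed under limits. By compactness and Step 3, the data of Step 2 have a neighborhood, independent of $\beta$, on which every fixed point with training error at most $c_0$ has these properties:

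- its parameters are within $\tau_0$ of a target;
- the distinguished sample has slope in $(\alpha,1)$ and $y-\sigma(u)<0$;
- the guard has $u>0$, $y-\sigma(u)>0$ and $\kappa u/(y-\sigma(u))<\tau_0$.

Such a fixed point is strict and has the reference types. Condition (5) at the guard gives $\tau<\tau_0$. By Step 2, it is linearly unstable. Statement 1 also persists for nearby data. ∎

For the data of Step 2, the targets with their multipliers are nondegenerate KKT pairs. The single pinned entry can be moved by $b_L$, so $A$ is onto, and $\alpha<d_*<1$. With the weights fixed, the frozen constraints are linear and the probes determine $b$, which gives the Hessian condition. By Corollary 6, the symmetric variant therefore converges locally, for large $\beta$, to the same points that repel OrthADMM.

## 5 Fixed Points for Noisy Data

We now show that condition (5) restricts the possible limits on typical data. Fixed points do not depend on the sweep, so the result covers both variants.

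Let $B$ be the unit ball of $\mathbb R^{n_0}$. Assume that the samples are independent and identically distributed, that $x_i$ is supported in $B$ with a density bounded below on $B$, and that

$$y_i=\varphi(x_i)+e_i .$$

Here $\varphi$ is bounded and measurable, and $e_i\sim\mathcal N(0,s^2I)$ is independent of $x_i$, with $s>0$.

**Theorem 10.** *Fix any architecture, $0\le\alpha<1$, and $\varepsilon,C_0>0$. There is $c>0$ such that the following holds with probability tending to one as $m\to\infty$. For every $\beta\le c/\log m$, every fixed point with training error at most $C_0$ computes a function that is uniformly within $\varepsilon$ of an affine map on $B$.*

*Proof.* Constants below do not depend on $m$, $\beta$ or the fixed point. Write $f=f_\theta$. With probability tending to one, $\frac1m\sum_i\|y_i\|^2$ is bounded by a constant. Since $f$ is $1$-Lipschitz, the bound on the training error then bounds $f$ on $B$.

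Let $D_l(x)$ be the diagonal matrix of slopes in layer $l$ at input $x$, with slope $1$ at zero. Define

$$F_L(x)=I,\qquad F_{l-1}(x)=F_l(x)D_l(x)W_l .$$

For a neuron $a$ in layer $l$, let $u_a(x)$ be its pre-activation and $j_a(x)$ the corresponding column of $F_l(x)$. Set

$$\Omega=\{x\in B:\ \kappa|u_a(x)|<\tau\|j_a(x)\|\ \text{ for some neuron }a\}.$$

**Step 1: $\Omega$ is small.** Number the neurons layer by layer. For $x\in\Omega$, let $a(x)$ be the last neuron that satisfies the defining inequality. Any neuron in a later layer with $u=0$ has $j=0$, so its choice of slope does not affect the recursion (4). At a sample $(x,y)$ with $x\in\Omega$, the entry of $Q$ at $a=a(x)$ is therefore $\tau\langle j_a(x),y-f(x)\rangle$. By (5), no sample lies in

$$\Gamma=\big\{(x,y):\ x\in\Omega,\ \langle j_{a(x)}(x),y-f(x)\rangle\ge\|j_{a(x)}(x)\|\big\}.$$

The assumptions on the density and the noise give $\Pr(\Gamma)\ge c_1\operatorname{vol}(\Omega)$.

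The sets $\Gamma$, indexed by $(\theta,\tau)$, are the fibers of one semialgebraic set. They thus form a class of finite VC dimension [13]. For such a class, the $\varepsilon$-net theorem [14] provides a constant $C$ such that, with probability tending to one, every member of probability at least $C\log m/m$ contains a sample. Hence

$$\operatorname{vol}(\Omega)\le C_1\frac{\log m}m . \tag{14}$$

**Step 2: segments on which $f$ bends.** Suppose $f$ is not within $\varepsilon$ of any affine map on $B$. There are $\delta=\delta(\varepsilon)>0$ and points $x,x'$ of norm at most $1-\delta$ whose *midpoint defect* satisfies

$$\Big\|f(x)+f(x')-2f\Big(\frac{x+x'}2\Big)\Big\|\ge8\delta .$$

Indeed, if no such $\delta$ existed, the Arzelà–Ascoli theorem would give a $1$-Lipschitz limit with no midpoint defect, hence affine, at distance at least $\varepsilon$ from the affine maps. Every translate of $[x,x']$ by a vector of norm at most $\delta$ lies in $B$ and has defect at least $4\delta$.

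**Step 3: each such segment meets $\Omega$.** Parametrize the segment by arclength, with unit direction $e$. Apart from finitely many points, it splits into at most $r$ intervals on which all $D_l$ are constant, where $r$ depends only on the architecture. Let $n$ be the number of neurons, and put

$$\ell=\min\Big\{\frac\delta{2r},\ \frac{\tau\delta}{4\kappa nr(r+1)}\Big\}.$$

Call an interval *long* if its length is at least $\ell$. The other intervals have total length at most $r\ell\le\delta/2$.

There are two consecutive long intervals $I,I'$ on which the derivatives of $f$ differ by at least $\delta/(2r)$. Otherwise the derivative would be within $\delta/2$ of a constant on all long intervals, and within $2$ of it elsewhere. As the segment has length at most $2$, the defect would be at most $2\delta$.

The difference of the two derivatives telescopes as

$$\sum_lF_l^{I}\,\big(D_l^{I}-D_l^{I'}\big)\,W_lD^{I'}_{l-1}W_{l-1}\cdots D_1^{I'}W_1e .$$

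Hence some neuron $a$, whose slope differs on $I$ and $I'$, satisfies $\|j_a\|\ge\delta/(2rn)$ on $I$. Its pre-activation vanishes at some point of the closed gap between $I$ and $I'$, which has length at most $r\ell$. On the part of $I$ of length $\ell$ next to the gap, we therefore have

$$\kappa|u_a|\le\kappa(r+1)\ell<\tau\|j_a\| .$$

So the segment meets $\Omega$ in a set of length at least $\ell$.

**Step 4: conclusion.** Integrating over the translates perpendicular to $e$ gives $\operatorname{vol}(\Omega)\ge c_2\min\{1,\tau\}$. By (14), $\tau\le C_2\log m/m$ for large $m$. This means $\beta\ge2/(C_2\log m)$, and the theorem follows with $c=1/C_2$. ∎

If the loss is summed over the samples instead of averaged, the equivalent penalty is $m\beta$. In that normalization, Theorem 10 covers every fixed penalty, and indeed every penalty that is $o(m/\log m)$.

## 6 Conclusion

The global convergence question of [1] has a negative answer, which persists for generic data and arbitrarily large penalties. Two separate mechanisms are responsible. The exact activation update excludes fixed points at which a sample with a positive multiplier lies near a kink, and on noisy data this forces a large penalty. At large penalties, the one-directional sweep can make the surviving fixed points unstable. A symmetric sweep removes this second mechanism at every nondegenerate KKT pair.

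Three limitations remain. The examples that are uniform in the penalty on an open set of data have width one and use the leaky ReLU. For $L\ge2$ they give linear instability, whereas almost-everywhere nonconvergence is proved for $L=1$. Finally, Corollary 6 is local. Proposition 3 rules out a global version for all data, but global convergence of the symmetric variant for generic data and large penalties remains open.

## References

[1] Wang, J., Xu, R.Y.D.: Splitting and alternating minimization methods for training orthogonal deep feedforward networks. arXiv:2611.14855 (2026)

[2] Taylor, G., Burmeister, R., Xu, Z., Singh, B., Patel, A., Goldstein, T.: Training neural networks without gradients: a scalable ADMM approach. In: International Conference on Machine Learning (2016)

[3] Zeng, J., Lin, S.-B., Yao, Y., Zhou, D.-X.: On ADMM in deep learning: convergence and saturation-avoidance. J. Mach. Learn. Res. 22(199), 1–67 (2021)

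[4] Wang, J., Yu, F., Chen, X., Zhao, L.: ADMM for efficient deep learning with global convergence. In: ACM SIGKDD Conference on Knowledge Discovery and Data Mining (2019)

[5] Wang, Y., Yin, W., Zeng, J.: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. 78, 29–63 (2019)

[6] Chen, C., He, B., Ye, Y., Yuan, X.: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. 155, 57–79 (2016)

[7] Xu, K., Wang, X.: AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block. arXiv:2608.14396 (2026)

[8] Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172 (2026)

[9] Sun, R., Luo, Z.-Q., Ye, Y.: On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res. 45, 233–271 (2020)

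[10] Li, X., Sun, D., Toh, K.-C.: A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications. Math. Program. 175, 395–418 (2019)

[11] Lee, J.D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M.I., Recht, B.: First-order methods almost always avoid strict saddle points. Math. Program. 176, 311–337 (2019)

[12] Hirsch, M.W., Pugh, C.C., Shub, M.: Invariant Manifolds. Lecture Notes in Mathematics 583. Springer (1977)

[13] Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn. 18, 131–148 (1995)

[14] Haussler, D., Welzl, E.: ε-nets and simplex range queries. Discrete Comput. Geom. 2, 127–151 (1987)
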